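# Can the classifier be unfrozen? Joint likelihood inference for informative labels in semi-supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some classes are labeled more often than others, the labeling mechanism can be fitted together with the classifier by maximum likelihood. Sportisse et al. (2023) analyzed this estimator with the classifier frozen. They conjectured that its asymptotic normality, and the chi-squared limit of the likelihood ratio test, survive joint training. We prove the conjecture on the test for classifiers with a free output bias, including unidentifiable networks, growing networks and misspecified models. Asymptotic normality can fail at every informative mechanism, but a lookup-table output layer restores it, with the semiparametric efficient variance. The admissible dimension, $\sqrt n$, is optimal up to a logarithm. For classifiers that are constant on the cells of a partition, we give necessary and sufficient conditions for both conclusions.

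## 1. Introduction

Semi-supervised learning (SSL) usually treats the labeled examples as a random subsample of the data. This fails when annotators favor some classes. The labels are then informative, or missing not at random (MNAR), rather than missing completely at random (MCAR). Correcting the resulting bias requires the probability that each class is labeled, and deciding whether a correction is needed requires a test.

Sportisse et al. (2023) address both questions with one likelihood, maximized over the mechanism $\phi$ and the weights $\theta$ of a classifier. Their Proposition 4.4 gives consistency and asymptotic normality for a fixed $\theta$, whereas their algorithm trains $\theta$. In their Section 4.4, they conjecture that the proposition extends to the profile likelihood and that the test of MCAR has a $\chi^2_{K-1}$ limit, where $K$ is the number of classes. Parametric theory does not answer this question, since the weights of a network are numerous and unidentifiable, and the network may not contain the truth.

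Joint likelihoods for nonignorable responses go back at least to Ibrahim and Lipsitz (1996), and Liu, Li and Qin (2019) study them with a parametric outcome model. The problem is also equivalent to label shift. There, the usual approach trains a classifier first and then solves moment equations (Lipton et al., 2018; Tian et al., 2023) or maximizes a likelihood (Garg et al., 2020). Efficiency results exist for such procedures (Chow, 2022; Pham et al., 2025), the latter for a classifier converging faster than $n^{-1/4}$. For discrete labels, Liu, Wang and Han (2026) avoid the classifier but lose efficiency. These works do not cover the joint estimator, or its likelihood ratio, over general classes of classifiers.

This paper contributes the following.

- We prove the $\chi^2_{K-1}$ conjecture for classifiers with a free output bias (Theorem 4.5). The weights need not be identifiable or bounded, and the class may grow or be misspecified.
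- We show that the conjectured normality is false in general (Proposition 4.2). It holds at every mechanism for classifiers ending with a lookup table, without sample splitting (Theorem 4.3).
- We determine exactly which partitions give valid inference for piecewise constant classifiers (Theorems 4.7 and 4.8). With cells of equal probability, the limit is $n^{3/4}$ cells for estimation under MNAR. For the test it is $2\phi_0n/\log n$ cells, where $\phi_0$ is the labeling probability.
- We deduce that our dimension condition for general classes is sharp up to a logarithm (Corollary 4.10).

## 2. Informative labels

### 2.1. Self-masked mechanism

Let $(x_i,y_i,r_i)_{i\le n}$ be i.i.d., with features $x$ in a measurable space, labels $y\in\{1,\dots,K\}$, $K\ge2$, and $r=1$ if the label is observed, $r=0$ otherwise. We observe $x$ and $z=ry\in\{0,\dots,K\}$. A *classifier* is a map $f$ from features to the probability simplex $\Delta\subset\mathbb R^K$. The true one is $\eta_k(x)=\mathbb P(y=k\mid x)$. The law of the data and $K$ do not depend on $n$. We assume throughout:

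**A1.** $r$ is independent of $x$ given $y$. The vector $\phi^\star_k=\mathbb P(r=1\mid y=k)$ is interior to $\Phi=[\underline\phi,\overline\phi]^K$, where $0<\underline\phi<\overline\phi<1$.

We work with the odds $w_k=1/\phi_k-1$, which range over a cube $W$. The MCAR mechanisms form its diagonal $W_0$.

### 2.2. Observed likelihood

A pair $(f,w)$ defines a law of $z$ given $x$:
$$q_{f,w}(k\mid x)=\phi_kf_k(x)\quad(k\ge1),\qquad q_{f,w}(0\mid x)=\sum_k(1-\phi_k)f_k(x).\tag{1}$$
For a class $\mathcal F_n$ of classifiers, put
$$L(f,w)=\sum_{i=1}^n\log q_{f,w}(z_i\mid x_i),\qquad pl(w)=\sup_{f\in\mathcal F_n}L(f,w).\tag{2}$$
The *joint estimator* $(\hat f,\hat w)$ is any maximizer of $L$ over $\mathcal F_n\times W$, up to $o_P(1)$. The test statistic is
$$\Lambda_n=2\Big(\sup_Wpl-\sup_{W_0}pl\Big).\tag{3}$$
These are the estimator and the statistic of Sportisse et al. (2023). Suprema and maximizers are assumed measurable.

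### 2.3. Identification

Define $g_w(0)=-1$ and $g_w(k)=w_k$. Let $M_w$ be the set of probability vectors $q$ on $\{0,\dots,K\}$ with $\langle q,g_w\rangle=0$. For fixed $x$ and $w$, formula (1) is a bijection from $\Delta$ onto $M_w$. We abbreviate $g=g_{w^\star}$, $q_f=q_{f,w^\star}$, $q^\star=q_\eta$ and $\bar q=(q_1,\dots,q_K)$. Then
$$\mathbb E[g_w(z)\mid x]=(w-w^\star)^\top\bar q^\star(x).\tag{4}$$

Call a classifier *non-degenerate* if its coordinates are linearly independent in $L^2$. By (4), the mechanism is identified if and only if $\eta$ is non-degenerate. This condition is known (Miao et al., 2015; Garg et al., 2020). It fails, for instance, when $x$ and $y$ are independent.

## 3. Profiling out the classifier

### 3.1. Classes of classifiers

Write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=n^{-1}\sum_i|f(x_i)|^2$. We say that $\mathcal F_n$ has *dimension* $d_n\ge1$ if, for all $x_1,\dots,x_n$ and $\delta\in(0,1]$, it has a $\delta$-net for $\|\cdot\|_n$ with at most $(e/\delta)^{d_n}$ elements. We set
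$$\varepsilon_n^2=\inf_{f\in\mathcal F_n}\mathbb E\,\mathrm{KL}(\eta(x)\,\|\,f(x)),\qquad\delta_n^2=\varepsilon_n^2+\frac{d_n\log n}{n}.$$

A softmax ReLU network with $p$ weights and $\ell$ layers has dimension $O(p\ell\log p)$, however large the weights. Indeed, the softmax of logits $u$ is a Lipschitz function of the sigmoids $\sigma(u_k-u_l)$. The pseudo-dimension bound of Bartlett et al. (2019) and the covering bound of Haussler (1995) apply to these sigmoids.

We consider two kinds of output layer.

- $\mathcal F_n$ has a *free bias* if it is stable under $f\mapsto(e^{\beta_k}f_k/\sum_le^{\beta_l}f_l)_k$ for all $\beta\in\mathbb R^K$. A standard softmax layer has this property.
- $\mathcal F_n$ *ends with a table* if $\mathcal F_n=\{H\circ\kappa:\kappa\in\mathcal G_n,\ H:\{1,\dots,m\}\to\Delta\}$, where $\mathcal G_n$ is a class of maps into $\{1,\dots,m\}$ and $m=m_n$. Decision trees and networks with binned outputs are examples. Both $\kappa$ and $H$ are trained.

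### 3.2. An exact factorization

We start from the duality behind empirical likelihood (Owen, 2001; see Honda and Takemura, 2010, for the boundary case).

**Lemma 3.1 (Duality).** *Let $\nu$ be a probability vector on $\{0,\dots,K\}$. Let $t$ maximize $\sum_z\nu_z\log(1+tg_w(z))$ over $[-1/\max_kw_k,1]$, and call the maximum $G(\nu,w)$. Then $\nu=q\,(1+tg_w)$ for some $q\in M_w$, and $G(\nu,w)=\min_{q'\in M_w}\mathrm{KL}(\nu\|q')$.*

*Proof.* Put $q_z=\nu_z/(1+tg_w(z))$ if $\nu_z>0$, and $q_z=0$ otherwise. The derivative of the objective at $t$ is $\omega=\langle q,g_w\rangle$, which vanishes if $t$ is interior. At an endpoint, $t\omega\ge0$, and some $z_0$ has $1+tg_w(z_0)=0$, which forces $\nu_{z_0}=0$. In that case reset $q_{z_0}=t\omega$.

In both cases $\langle q,g_w\rangle=0$ and $\nu=q(1+tg_w)$, so $q$ sums to one. For any $q'\in M_w$, the vector $q'(1+tg_w)$ is a probability. Hence $\mathrm{KL}(\nu\|q')-G(\nu,w)=\mathrm{KL}(\nu\|q'(1+tg_w))\ge0$, with equality at $q'=q$. ∎

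For $w=w^\star+h\in W$, define
$$S_{f,h}(x,z)=-\frac{g(z)\,\bar q_f(x)}{\langle q_f(x),\,g\,g_w\rangle}.\tag{5}$$
The product $g\,g_w$ is bounded below by a positive constant, so $S_{f,h}$ is bounded and Lipschitz in $(f(x),h)$. By (4), $\mathbb E[S_{f,h}\mid x]=0$ for every $f$ and $h$.

**A2.** Either $\mathcal F_n$ ends with a table, or $w^\star\in W_0$ and $\mathcal F_n$ has a free bias.

**Proposition 3.2 (Factorization).** *Assume A2 and consider the identity*
$$q_{f',w^\star+h}=q_f\,(1+h^\top S_{f,h}).\tag{6}$$
*(i) For every $f'\in\mathcal F_n$ and $w^\star+h\in W$, some $f\in\mathcal F_n$ satisfies (6).*

*(ii) There is a constant $h_0>0$ such that, for every $f\in\mathcal F_n$ and $|h|\le h_0$, some $f'=T_hf\in\mathcal F_n$ satisfies (6).*

*Proof.* Let $w=w^\star+h$. For (i), apply Lemma 3.1 at $w^\star$ to $\nu=q_{f',w}(\cdot\mid x)$. This gives $\nu=q_f(1+tg)$. Pairing with $g_w$ yields $0=h^\top\bar q_f+t\langle q_f,gg_w\rangle$, which is (6). For (ii), the right side of (6) is nonnegative for small $h$, sums to one, and is orthogonal to $g_w$. It therefore lies in $M_w$.

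Both constructions compose the classifier with a map $\Delta\to\Delta$, so they preserve tables. If $w^\star\in W_0$, the factor in (6) is the same for all $z\ge1$. Then $f_k\propto\phi_kf'_k$, which is a change of bias. ∎

**Comparison with the work of Murphy and van der Vaart (2000).** Bounding a profile likelihood along least favorable paths is their idea, and Shen and Shi (2005) develop likelihood ratio theory for sieves. Such arguments need paths that stay in the model and a condition on the bias of the score. Here (6) reaches every point of the model, and its score is exactly centered at every classifier. This is what lets us treat singular and misspecified classes.

## 4. Estimating and testing the mechanism

### 4.1. Theoretical results

The proofs for Sections 4.1 and 4.2 are in Appendix A. Consistency needs no condition on the output layer, but normality does.

**Proposition 4.1 (Consistency).** *If $\eta$ is non-degenerate and $\delta_n\to0$, then $|\hat w-w^\star|=O_P(\delta_n)$.*

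**Proposition 4.2 (Failure of normality).** *Let $K=2$, let $x$ be uniform on $\{-1,0,1\}$, and let $\eta_1(x)=\sigma(x)$. Take the well-specified class $f_1(x)=\sigma(\theta_1+\theta_2x+\theta_3^2x^2)$, $\theta\in\mathbb R^3$, which has a free bias. For every $w^\star\notin W_0$, $\sqrt n(\hat w-w^\star)$ has a non-Gaussian limit.*

The positive result covers three regimes.

**A3.** There is a non-degenerate classifier $f^\circ$ for which one of the following holds.

- **(a) Growing class.** $f^\circ=\eta$, $\;d_n\log n=o(\sqrt n)$ and $\varepsilon_n^2d_n\log n\to0$.
- **(b) Fixed class, possibly misspecified.** $\mathcal F_n=\mathcal F$ and $d_n=d$ do not depend on $n$. The classifier $f^\circ$ belongs to $\mathcal F$ and is the unique maximizer of $\bar L(f)=\mathbb E\log q_f(z\mid x)$ on the $L^2$-closure of $\mathcal F$, with $\bar L(f^\circ)>-\infty$.
- **(c) Growing table.** $f^\circ=\eta$ and $\mathcal F_n$ ends with a table. The class $\mathcal G_n$ has at most $e^{D_n}$ restrictions to any $n$ points, where $D_n\ge1$, $\;(D_n+m)\log n=o(\sqrt n)$ and $\varepsilon_n^2D_n\to0$.

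Uniqueness in (b) concerns the function $f^\circ\in L^2$, not the weights that represent it. Put
$$S=S_{f^\circ,0},\qquad I=\mathbb E[SS^\top],\qquad Z_n=n^{-1/2}\sum_iS(x_i,z_i).$$
Non-degeneracy makes $I$ positive definite, and $Z_n\rightsquigarrow\mathcal N(0,I)$.

**Theorem 4.3 (Asymptotic normality of the joint estimator).** *Under A2 and A3,*
$$\sqrt n(\hat w-w^\star)=I^{-1}Z_n+o_P(1),\qquad2\Big(\sup_Wpl-pl(w^\star)\Big)=Z_n^\top I^{-1}Z_n+o_P(1).\tag{7}$$
*In particular, $\sqrt n(\hat\phi-\phi^\star)\rightsquigarrow\mathcal N(0,BI^{-1}B)$ with $B=\mathrm{diag}(\phi_k^{\star2})$, and the likelihood ratio statistic in (7) converges to $\chi^2_K$.*

When $f^\circ=\eta$, the function $S$ is the score of the submodel $h\mapsto q^\star(1+h^\top S_{\eta,h})$, whose mechanism is $w^\star+h$. No regular estimator therefore has a smaller variance than $I^{-1}$, which is the bound of Chamberlain (1987) for the restriction (4).

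**Remark 4.4 (Networks under MNAR).** Take any fixed softmax ReLU network that contains $\eta$. Bin each $\sigma(u_k-u_l)$ into $J=\lceil\log^2n\rceil$ equal intervals and feed the bins to a table. Then $m\le J^{K^2}$, and $D_n=O(\log n)$ by Sauer's lemma. At the true weights, each $\eta_k$ varies by at most $K/J$ on a cell. Taking $H_k\propto\eta_k(x_0)+K/J$, for a point $x_0$ of the cell, gives $\varepsilon_n^2\le K^2/J$. So if $\eta$ is non-degenerate, A3(c) holds and the joint estimator is efficient at every mechanism.

### 4.2. Testing the MCAR assumption

Under the null hypothesis, no change of architecture is needed.

**Theorem 4.5 (Wilks' theorem).** *If $w^\star\in W_0$, $\mathcal F_n$ has a free bias and A3 holds, then $\Lambda_n\rightsquigarrow\chi^2_{K-1}$.*

For example, this covers every well-specified softmax ReLU network with $p\ell\log p\,\log n=o(\sqrt n)$, as soon as the mechanism is identified.

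**Remark 4.6 (Misspecification).** In regime (b), the limit is the ordinary chi-squared law even though the model is wrong. A frozen classifier $f$ does not have this property. At an MCAR mechanism, the expected derivative of $\log q_{f,w}$ in $\phi_k$ is $\mathbb E\eta_k(x)-\mathbb Ef_k(x)$. The frozen estimator is thus inconsistent whenever $f$ gets the class proportions wrong.

### 4.3. How large can the classifier be?

We answer this question exactly for a table on a given partition. The proofs are in Appendix B.

**A4.** $\mathcal F_n$ consists of all classifiers that are constant on the $m=m_n$ cells of a deterministic partition. The cell probabilities satisfy $\min_jnp_j\to\infty$. The conditional expectation $\eta^{(n)}$ of $\eta$ given the cell converges in $L^2$ to a non-degenerate $f^\circ$.

The necessity statements also use:

**A5.** The functions $\eta_k$ are bounded away from zero.

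Let $\eta^j$ and $q^j\in M_{w^\star}$ be the laws of $y$ and $z$ in cell $j$. For $q\in M_{w^\star}$, put $\mu_i=\mu_i(q)=\langle q,g^i\rangle$ and define
$$\sum_{i\ge0}\gamma_is^i=\Big(\sum_{i\ge0}\mu_{i+2}s^i\Big)^{-1},\qquad Q(a)=\gamma_0a^3+\gamma_1a^2+\gamma_2a+\gamma_3,\qquad b_k(q)=q_k\gamma_0Q(w_k^\star).$$

**Theorem 4.7 (Exact range of the estimator).** *Under A4,*
$$\hat w-w^\star=I^{-1}\Big(\frac{Z_n}{\sqrt n}-\frac1{n^2}\sum_j\frac{b(q^j)}{p_j}\Big)+o_P\Big(\frac1{\sqrt n}+\frac1{n^2}\sum_j\frac1{p_j}\Big).\tag{8}$$
*If $\sum_j1/p_j=o(n^{3/2})$, then (7) holds.*

*Suppose also that A5 holds and $w^\star\notin W_0$. Then $\sqrt n(\hat w-w^\star)\rightsquigarrow\mathcal N(0,I^{-1})$ if and only if $\sum_j1/p_j=o(n^{3/2})$. If $n^{-3/2}\sum_j1/p_j\to\infty$, then $\sqrt n|\hat w-w^\star|\to\infty$ in probability.*

Under MCAR, the only obstruction comes from the cells that contain no label.

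**Theorem 4.8 (Exact range of the test).** *Assume A4, let $\phi^\star_k=\phi_0$ for all $k$, and put*
$$U_n=\sqrt n\sum_jp_j(1-\phi_0p_j)^{n-1}.$$
*If $U_n\to0$, then (7) holds and $\Lambda_n\rightsquigarrow\chi^2_{K-1}$. Under A5, the condition $U_n\to0$ is also necessary for this limit, and $U_n\to\infty$ implies $\Lambda_n\to\infty$ in probability.*

**Remark 4.9 (Equal cells).** If $p_j=1/m$, the two conditions read
$$m=o(n^{3/4})\qquad\text{and}\qquad\phi_0n/m-\tfrac12\log n\to\infty.$$
For $x$ uniform on a cube and a regular grid with $1\ll m\ll n$, A4 holds with $f^\circ=\eta$ for every measurable non-degenerate $\eta$. No smoothness is required. The cell frequencies fluctuate at order $\sqrt{m/n}$, which may be nearly $n^{-1/8}$ under MNAR and $(\log n)^{-1/2}$ under MCAR.

**Corollary 4.10 (Sharpness of A3).** *Let $\bar d_n/\sqrt n\to\infty$. There are a law of $(x,y)$ with $\eta$ non-degenerate, and classes $\mathcal F_n\ni\eta$ ending with a table, of dimension at most $\bar d_n$ for large $n$, with the following property. In probability, $\Lambda_n\to\infty$ for every $w^\star\in W_0$, and $\sqrt n|\hat w-w^\star|\to\infty$ for every $w^\star\notin W_0$.*

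**Comparison with empirical likelihood and stratified models.** By Lemma 3.1, the estimator under A4 is a version of empirical likelihood with $m$ moment conditions (Donald et al., 2003). General normality results allow far fewer conditions: Corollary 2 of Chang et al. (2015) requires $m^3=o(n)$. The cancellation of the bias of order $m/n$ is the phenomenon found by Newey and Smith (2004). In regular stratified models, Sartori (2003) obtains the range $m=o(n^{3/4})$ after modifying the profile likelihood. Theorem 4.7 concerns the unmodified likelihood, which is not even differentiable in cells without labels. It computes the next bias term and shows that, under A5, this term never cancels at an informative mechanism.

## 5. Conclusion

The likelihood ratio test of MCAR remains valid when a standard network is trained along with the mechanism. Normality of the estimator under MNAR can fail, and a table output layer restores it. Our results are asymptotic, keep $K$ fixed, and concern global maximizers of the likelihood. We leave open whether the logarithm in A3(a) can be removed, and which smooth output layers can replace the table.

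## Appendix A. Proofs of the results of Sections 4.1 and 4.2

Below, $c$ and $C$ are positive constants independent of $n$. We write $d=d_n$, $\hat h=\hat w-w^\star$ and $L^\star=pl(w^\star)$. In regime (c) we take $d=C(D_n+m)$. A random $f\in\mathcal F_n$ is an *$a_n$-maximizer* if $L^\star-L(f,w^\star)\le a_n$.

We have $\log(1+u)\le u-cu^2$ on any bounded interval $(-1,C]$. We will use the bounds
$$c\langle\nu,g_w\rangle^2\le G(\nu,w)\le C\langle\nu,g_w\rangle^2.\tag{9}$$
The upper bound follows from that inequality and $g_w^2\ge c$. For the lower bound, take for $t$ a small multiple of $\langle\nu,g_w\rangle$ and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

### A.1. Consistency

*Proof of Proposition 4.1.* We use the likelihood ratio argument of Wong and Shen (1995), conditionally on the features. The class $\{q_{f,w}\}$ has an $n^{-2}$-net, for the maximum over sample points and values of $z$, of log-cardinality $O(d\log n)$. For a member $q'$ of the net, the inequality $\sum_z\sqrt{q'_zq^\star_z}\le1-|q'-q^\star|^2/8$ gives
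$$\mathbb E\Big[\prod_i\Big(\frac{q'(z_i\mid x_i)+n^{-2}}{q^\star(z_i\mid x_i)}\Big)^{1/2}\,\Big|\,x_1,\dots,x_n\Big]\le\exp\Big(K+1-\frac n8\|q'-q^\star\|_n^2\Big).$$
By Markov's inequality and a union bound, uniformly on $\mathcal F_n\times W$,
$$L(f,w)-L(\eta,w^\star)\le-cn\|q_{f,w}-q^\star\|_n^2+O_P(d\log n).\tag{10}$$

Choose $f_n\in\mathcal F_n$ with $\mathbb E\,\mathrm{KL}(\eta\|f_n)\le\varepsilon_n^2+1/n$, and put $Y=L(\eta,w^\star)-L(f_n,w^\star)$. Data processing gives $\mathbb EY\le n\varepsilon_n^2+1$. Since $\mathbb Ee^{-Y}\le1$, the negative part of $Y$ has mean at most one. Hence
$$L^\star\ge L(\eta,w^\star)-O_P(1+n\varepsilon_n^2).\tag{11}$$

It follows that $\|q_{\hat f,\hat w}-q^\star\|_n=O_P(\delta_n)$. Finally, $\hat h^\top\bar q^\star=\langle q^\star-q_{\hat f,\hat w},g_{\hat w}\rangle$, and the empirical Gram matrix of $\bar q^\star$ has a positive definite limit. ∎

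### A.2. The score at near-maximizers

Let $Z_n(f,h)=n^{-1/2}\sum_iS_{f,h}(x_i,z_i)$ for $f\in\mathcal F_n\cup\{f^\circ\}$ and $w^\star+h\in W$. Given the features, this process is centered, with sub-Gaussian increments for the distance $C(\|f-f'\|_n+|h-h'|)$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives, for $\delta\le1$,
$$\mathbb E\sup|Z_n(f,h)|\le C\sqrt d,\qquad\mathbb E\sup_{\|f-f'\|_n+|h-h'|\le\delta}|Z_n(f,h)-Z_n(f',h')|\le C\delta\sqrt{d\log(e/\delta)}.\tag{12}$$

**Lemma A.1.** *Assume A3.*

*(i) Every $o_P(n)$-maximizer $f$ satisfies $\|f-f^\circ\|_n=o_P(1)$.*

*(ii) If $f$ is an $O_P(d)$-maximizer and $h=O_P(\sqrt{d/n})$, then $Z_n(f,h)=Z_n+o_P(1)$.*

*Proof. Regime (a).* By (10) and (11), an $a_n$-maximizer satisfies $\|f-\eta\|_n^2\le Ca_n/n+O_P(\delta_n^2)$. This gives (i). By (12), the error in (ii) is $O_P(\delta_n\sqrt{d\log n})=o_P(1)$.

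*Regime (b).* The entropy bound passes to $L^2$ by the law of large numbers, so the closure $\overline{\mathcal F}$ is compact. Fix $\delta>0$ and let $\mathcal K=\{f\in\overline{\mathcal F}:\|f-f^\circ\|_{L^2}\ge\delta\}$.

The continuous functions $\bar L_s(f)=\mathbb E\log\max(q_f,s)$ decrease to $\bar L$ as $s\downarrow0$. The open sets $\{\bar L_s<\bar L(f^\circ)\}$ therefore increase and cover $\mathcal K$. By compactness, $\max_{\mathcal K}\bar L_s<\bar L(f^\circ)$ for some $s>0$.

The bounded classes $\{\log\max(q_f,s)\}$ and $\{|f-f^\circ|^2\}$ have bounded empirical entropy, so they obey the uniform law of large numbers (van der Vaart and Wellner, 1996, Theorem 2.4.3). Since $L^\star/n\ge\bar L(f^\circ)-o_P(1)$, an $o_P(n)$-maximizer avoids $\mathcal K$ with probability tending to one. This gives (i). Then (ii) follows from (12), because $d$ is fixed.

*Regime (c).* As in regime (a), (i) holds, and an $O_P(d)$-maximizer $f=H\circ\kappa$ has $\|f-\eta\|_n=O_P(\delta_n)$.

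Condition on the features. On each cell of $\kappa$, let $\eta^\kappa$ be the average of the $\eta(x_i)$, and let $\nu^\kappa$ be the empirical law of the $z_i$. Note that $\eta^\kappa\in\mathcal F_n$. For fixed $\kappa$, the quantity $n\|\nu^\kappa-q_{\eta^\kappa}\|_n^2$ is a sum of at most $m$ independent terms. By Hoeffding's inequality, each term $Y$ has $\mathbb Ee^{cY}\le2$. A union bound gives
$$\max_\kappa n\|\nu^\kappa-q_{\eta^\kappa}\|_n^2=O_P(d).$$
Compare $f$ with the best table on the same cells. Pinsker's inequality, Lemma 3.1 and (9) give
$$\tfrac n2\|\nu^\kappa-q_f\|_n^2\le\sum_iG(\nu^\kappa(x_i),w^\star)+O_P(d)=O_P(d).$$
So $\|f-\eta^\kappa\|_n=O_P(\sqrt{d/n})$, and (12) yields $Z_n(f,h)-Z_n(\eta^\kappa,0)=o_P(1)$.

Hoeffding's inequality and another union bound give $|Z_n(\eta^\kappa,0)-Z_n|\le O_P(\sqrt{D_n})\,\|\eta^\kappa-\eta\|_n$, uniformly in $\kappa$. Since $\eta^\kappa$ is a projection, $\|\eta^\kappa-\eta\|_n\le\|f-\eta\|_n$. We conclude with $D_n\delta_n^2\to0$. ∎

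### A.3. Asymptotic normality and Wilks' theorem

*Proof of Theorem 4.3.* Put $R(f,h)=\sum_i\log(1+h^\top S_{f,h}(x_i,z_i))$. By Proposition 3.2(i), there is $\tilde f\in\mathcal F_n$ with $L(\hat f,\hat w)=L(\tilde f,w^\star)+R(\tilde f,\hat h)$. Therefore
$$0\le L^\star-L(\tilde f,w^\star)\le R(\tilde f,\hat h)+o_P(1).\tag{13}$$

*Step 1: localization.* From $\log(1+u)\le u-cu^2$ and (12),
$$R(\tilde f,\hat h)\le O_P(\sqrt{nd})\,|\hat h|-c\sum_i\big(\hat h^\top\bar q_{\tilde f}(x_i)\big)^2.$$
So $\tilde f$ is an $o_P(n)$-maximizer. By Lemma A.1(i) and non-degeneracy, the last sum is at least $cn|\hat h|^2$ with probability tending to one. Then (13) shows that $\hat h=O_P(\sqrt{d/n})$ and that $\tilde f$ is an $O_P(d)$-maximizer.

*Step 2: expansion.* Let $f$ be any $O_P(d)$-maximizer and let $h=O_P(\sqrt{d/n})$. Lemma A.1(i) gives $n^{-1}\sum_iS_{f,h}S_{f,h}^\top(x_i,z_i)\to I$ in probability. By Taylor's formula and Lemma A.1(ii),
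$$R(f,h)=\sqrt n\,h^\top Z_n-\tfrac n2h^\top Ih+o_P(1+n|h|^2).\tag{14}$$

*Step 3: maximization.* Let $h_n=I^{-1}Z_n/\sqrt n$. Comparing $(\hat f,\hat w)$ with $(T_{h_n}\tilde f,w^\star+h_n)$ gives $R(\tilde f,\hat h)\ge R(\tilde f,h_n)-o_P(1)$. Completing the square in (14),
$$n(\hat h-h_n)^\top I(\hat h-h_n)\le o_P(1+n|\hat h|^2).$$
This proves the first half of (7). For an $o_P(1)$-maximizer $f^0$, Proposition 3.2(ii) and (13) give
$$R(f^0,h_n)-o_P(1)\le\sup_Wpl-L^\star\le R(\tilde f,\hat h)+o_P(1).$$
By (14), both sides equal $\frac12Z_n^\top I^{-1}Z_n+o_P(1)$. The statement on $\hat\phi$ follows by the delta method. ∎

*Proof of Theorem 4.5.* Write $w^\star=w_0\mathbf 1$. On the diagonal,
$$L(f,u\mathbf 1)=\sum_ir_i\log f_{y_i}(x_i)+\sum_i(1-r_i)\log u-n\log(1+u).$$
Up to a term free of $u$, the profile is thus a Bernoulli log-likelihood. Its score at $w_0$ is $-g(z)/(w_0(1+w_0))=\mathbf 1^\top S$, whatever $f^\circ$ is. Hence
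$$2\Big(\sup_{W_0}pl-pl(w^\star)\Big)=\frac{(\mathbf 1^\top Z_n)^2}{\mathbf 1^\top I\mathbf 1}+o_P(1).\tag{15}$$
With (7), we get $\Lambda_n=\Lambda_n^0+o_P(1)$, where
$$\Lambda_n^0=Z_n^\top I^{-1}Z_n-\frac{(\mathbf 1^\top Z_n)^2}{\mathbf 1^\top I\mathbf 1}=\min_{s\in\mathbb R}\big|I^{1/2}(I^{-1}Z_n-s\mathbf 1)\big|^2.$$
This is the squared distance from an asymptotically standard normal vector to a line, so $\Lambda_n^0\rightsquigarrow\chi^2_{K-1}$. ∎

### A.4. Failure of normality

*Proof of Proposition 4.2.* Put $\tau=\theta_3^2$. If $\tau$ ranges over $\mathbb R$, the model contains every classifier with positive entries, and $\tau(f)$ is half the second difference of $\log(f_1/f_2)$. Our class is the half-space $\tau\ge0$, with the truth on its boundary. The estimator is consistent by the proof of Proposition 4.1.

We use the following result (Self and Liang, 1987; Geyer, 1994). Take a smooth multinomial model with positive probabilities and nonsingular information $\mathcal I$, constrained to a half-space whose boundary contains the truth. Then a consistent maximum likelihood estimator, centered and multiplied by $\sqrt n$, converges to the $\mathcal I$-projection of $\zeta\sim\mathcal N(0,\mathcal I^{-1})$ on the centered half-space.

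In the local coordinates $(h,f)\mapsto(w^\star+h,T_hf)$ of the enlarged model, the score for $h$ is $S$. The scores for $f$ have the form $\dot q/q^\star$ with $\langle\dot q(x),g\rangle=0$, so they are orthogonal to $S$. Thus $\mathcal I$ is nonsingular and
$$\mathrm{Cov}(\zeta_w,\zeta_\tau)=I^{-1}\nabla_h\tau(T_h\eta)\big|_{h=0}.$$

Put $s=\log(w_1^\star/w_2^\star)\ne0$. By (6), the derivative in $h_1$ of the logit of $T_h\eta$ at $x$ is a constant minus
$$(w_1^\star-w_2^\star)\frac{\phi_1^\star\eta_1(x)}{w_1^\star\eta_1(x)+w_2^\star\eta_2(x)}=(w_1^\star-w_2^\star)\frac{\phi_1^\star}{w_1^\star}\,\sigma(x+s).$$
The second difference of $\sigma(x+s)$ is $\sinh s\,[(\cosh s+\cosh1)^{-1}-(\cosh s+1)^{-1}]\ne0$. Hence $\beta=\mathrm{Cov}(\zeta_w,\zeta_\tau)/\mathrm{Var}(\zeta_\tau)$ is nonzero.

The $w$-component of the projection is $(\zeta_w-\beta\zeta_\tau)+\beta\max(\zeta_\tau,0)$. The two terms are independent and the first is Gaussian, so some coordinate has a nonzero third cumulant. ∎

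## Appendix B. Proofs of the results of Section 4.3

Let $n_j$ be the number of observations in cell $j$, and let $\nu_j$ be the empirical law of their $z_i$. By Lemma 3.1,
$$\Gamma(h):=pl(w^\star+h)-pl(w^\star)=\sum_j\Gamma_j(h),\qquad\Gamma_j(h)=n_j\big[G(\nu_j,w^\star)-G(\nu_j,w^\star+h)\big].$$
Since $q_{f,w}\le e^{C|w-w'|}q_{f,w'}$, we always have $|\Gamma_j(h)|\le Cn_j|h|$.

### B.1. The bias of one cell

Let $q\in M_{w^\star}$. At $(\nu,w)=(q,w^\star)$, the maximizer in Lemma 3.1 is $t=0$, and the second derivative of the objective is $-\mu_2\le-c$. By the implicit function theorem and compactness of $M_{w^\star}$, there is a constant $\rho\in(0,\underline\phi)$ such that $t$ and $G$ are smooth, with uniformly bounded derivatives up to order three, for $|\nu-q|\le\rho$ and $|h|\le\rho$.

We have $\partial G/\partial w_k=t\nu_k/(1+tw_k)$, and $\nabla_wt=\bar q/\mu_2$ at $(q,w^\star)$. Write $t(\nu)$ for the maximizer at $w^\star$. Then
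$$G(\nu,w^\star)-G(\nu,w^\star+h)=h^\top s(\nu)-\frac{(h^\top\bar q)^2}{2\mu_2}+O\big(|h|^3+|h|^2|\nu-q|\big),\tag{16}$$
where
$$s_k(\nu)=-\frac{\nu_k\,t(\nu)}{1+t(\nu)w_k^\star}=-\frac{q_k\langle\nu,g\rangle}{\mu_2}+O(|\nu-q|^2).\tag{17}$$

**Lemma B.1 (Second-order bias).** *Let $\nu$ be the empirical law of $N$ draws from $q\in M_{w^\star}$. If $\rho$ is small enough, then uniformly in $q$,*
$$\mathbb E\big[s(\nu)\mathbb 1_{\{|\nu-q|\le\rho\}}\big]=-\frac{b(q)}{N^2}+O(N^{-5/2}).$$

*Proof.* For complex $t$, put $\xi_t=g/(1+tg)$ and
$$\psi(t)=\langle q,\xi_t\rangle=-t\sum_{i\ge0}\mu_{i+2}(-t)^i,\qquad\chi=\frac1\psi=-\frac{\gamma_0}t+\gamma_1-\gamma_2t+\gamma_3t^2+\cdots.$$
Choose $t_0>0$, independent of $q$, such that $|tg|\le1/2$ and $|\psi(t)|\ge c|t|$ for $|t|\le t_0$. Put $X(t)=\chi(t)\langle\nu-q,\xi_t\rangle$. On the circle $|t|=t_0$ we have $|X|\le C|\nu-q|$. For small $\rho$, this is at most $1/2$ on the event $\mathcal E=\{|\nu-q|\le\rho\}$.

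On $\mathcal E$, Rouché's theorem shows that $\langle\nu,\xi_t\rangle=\psi(1+X)$ has exactly one zero in the disc. This zero is real by symmetry, so it is $t(\nu)$. Fix $k$ with $q_k>0$, the other case being trivial. Put $a=w_k^\star$ and $u(t)=(1+ta)^{-2}$. The argument principle and an integration by parts give, on $\mathcal E$,
$$\frac{t(\nu)}{1+t(\nu)a}=-\frac1{2\pi i}\oint_{|t|=t_0}u\log(1+X)\,dt.$$
By exchangeability, $\mathbb E[\nu_kF(\nu)]=q_k\mathbb E[F(\nu)\mid z_1=k]$ for any function $F$. Hence
$$\mathbb E[s_k(\nu)\mathbb 1_{\mathcal E}]=\frac{q_k}{2\pi i}\oint u\;\mathbb E[\log(1+X)\mathbb 1_{\mathcal E}\mid z_1=k]\,dt.$$

Given $z_1=k$, we have $NX=\alpha+\sum_{i=2}^N(\chi\xi_t(z_i)-1)$, where $\alpha=A\chi-1$ and $A=a/(1+ta)$. The summands are i.i.d., bounded and centered. Since $\langle q,\xi_t^2\rangle=-\psi'$ and $\langle q,\xi_t^3\rangle=\psi''/2$, their second and third moments are
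$$v_2=\chi'-1,\qquad v_3=\chi'^2-\tfrac12\chi\chi''-3\chi'+2.$$

Expand the logarithm to order four. The remainder has mean $O(\mathbb E|X|^5)=O(N^{-5/2})$. Removing $\mathbb 1_{\mathcal E}$ from the polynomial terms costs $O(e^{-cN})$. Uniformly on the circle, the conditional expectation is therefore $E_1/N+E_2/N^2+O(N^{-5/2})$, with
$$\begin{aligned}E_1&=\alpha-\tfrac12v_2=A\chi-\tfrac12\chi'-\tfrac12,\\E_2&=-\tfrac12\alpha^2+\tfrac12v_2+\alpha v_2+\tfrac13v_3-\tfrac34v_2^2=-\tfrac12A^2\chi^2+A\chi\chi'-\tfrac16\chi\chi''-\tfrac5{12}\chi'^2-\tfrac1{12}.\end{aligned}$$
Using $u'=-2Au$ and $u''=6A^2u$,
$$uE_1=-\tfrac12(u\chi)'-\tfrac12u,\qquad uE_2=\tfrac1{12}u''\chi^2-\tfrac14u\chi'^2-\tfrac16(u'\chi^2+u\chi\chi')'-\tfrac1{12}u.$$

Derivatives and holomorphic terms integrate to zero, so $E_1$ contributes nothing. The remaining residues at $0$ are
$$\mathrm{Res}(u''\chi^2)=-24\gamma_0^2a^3-12\gamma_0\gamma_1a^2,\qquad\mathrm{Res}(u\chi'^2)=-4\gamma_0^2a^3+4\gamma_0\gamma_2a+4\gamma_0\gamma_3.$$
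Hence $\mathrm{Res}(uE_2)=-\gamma_0Q(a)$, as required. ∎

**Lemma B.2 (The bias cannot cancel).** *For $q\in M_{w^\star}$,*
$$\sum_{k\ge1}w_k^{\star2}(1+w_k^\star)\,b_k(q)=\mathrm{Var}_q\,Q(g).$$
*This is positive if all $q_z>0$ and $w^\star\notin W_0$.*

*Proof.* The definition of the $\gamma_i$, together with $\mu_1=0$, gives
$$\langle q,Q(g)\rangle=\gamma_3,\qquad\langle q,gQ(g)\rangle=\langle q,g^2Q(g)\rangle=0.$$
Thus $\mathrm{Var}_qQ(g)=\gamma_0\langle q,(g^2+g^3)Q(g)\rangle$. This is the stated sum, because $g^2+g^3$ vanishes at $z=0$.

Suppose that all $q_z>0$ and the variance is zero. Then $Q(g)$ is constant, and the constant is zero since $\langle q,g^2Q(g)\rangle=0$. So $\gamma_3=0$, and the cubic $Q$ vanishes at $0$, at $-1$ and at every $w_k^\star$. This forces all the $w_k^\star$ to be equal. ∎

### B.2. Summing over the cells

Call cell $j$ *good* if $n_j\ge1$ and $|\nu_j-q^j|\le\rho$, and *bad* otherwise. Given the cell memberships, the $\nu_j$ are independent empirical laws, and $\mathbb P(j\text{ bad}\mid n_j)\le Ce^{-cn_j}$. Therefore
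$$\sum_jn_j|\nu_j-q^j|^2=O_P(m),\qquad\sum_{j\text{ bad}}n_j^2=O_P(m),\tag{18}$$
and $m=o(n)$ by A4.

Let $S^{(n)}=S_{\eta^{(n)},0}$. It is centered and converges to $S$ in $L^2$. Its covariance matrix is $\sum_jp_j\bar q^j\bar q^{j\top}/\mu_2(q^j)$. Consequently,
$$\sum_iS^{(n)}(x_i,z_i)=\sqrt nZ_n+o_P(\sqrt n),\qquad\frac1n\sum_j\frac{n_j\bar q^j\bar q^{j\top}}{\mu_2(q^j)}=I+o_P(1).\tag{19}$$

Since $\Gamma(\hat h)\ge-o_P(1)$, (9) and (18) give $\sum_jn_j\langle\nu_j,g_{\hat w}\rangle^2=O_P(m)$, and then $\sum_jn_j(\hat h^\top\bar q^j)^2=O_P(m)$. By (19), $\hat h=o_P(1)$.

Finally, sum (16) over the good cells and use (18) and (19). For every random $h=o_P(1)$,
$$\Gamma(h)=h^\top\sum_{j\text{ good}}n_js(\nu_j)+\sum_{j\text{ bad}}\Gamma_j(h)-\tfrac n2h^\top Ih+o_P(n|h|^2).\tag{20}$$

### B.3. Exact range of the estimator

*Proof of Theorem 4.7.* Put $\lambda_j=np_j$, $\Sigma_n=\sum_j1/\lambda_j$ and $\beta_n=\sum_jb(q^j)/\lambda_j$. Let
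$$B_j=n_js(\nu_j)\mathbb 1_{\{j\text{ good}\}}-\sum_{i\text{ in cell }j}S^{(n)}(x_i,z_i).$$
We have $|B_j|\le Cn_j|\nu_j-q^j|^2$. This follows from (17) on good cells, and from $|\nu_j-q^j|>\rho$ on nonempty bad cells. Given the memberships, the $B_j$ are thus independent with bounded second moments. So
$$\sum_jB_j=\sum_j\mathbb E[B_j\mid n_j]+O_P(\sqrt m).$$

By Lemma B.1, $\mathbb E[B_j\mid n_j]=-b(q^j)/(n_j+1)+O((n_j+1)^{-3/2})$. The binomial bound $\mathbb E(n_j+1)^{-2}\le2\lambda_j^{-2}$ and Hölder's inequality give
$$\mathbb E\Big|\frac1{n_j+1}-\frac1{\lambda_j}\Big|+\mathbb E(n_j+1)^{-3/2}+\mathbb E\big[n_j\mathbb 1_{\{j\text{ bad}\}}\big]\le C\lambda_j^{-3/2}.$$
Since $\sum_j\lambda_j^{-3/2}=o(\Sigma_n)$ and $|\Gamma_j(h)|\le Cn_j|h|$, expansion (20) becomes
$$\Gamma(h)=h^\top(\sqrt nZ_n-\beta_n)-\tfrac n2h^\top Ih+o_P\big((\sqrt n+\Sigma_n)|h|+n|h|^2\big).$$
Compare $\hat h$ with $I^{-1}(\sqrt nZ_n-\beta_n)/n$ and complete the square. This gives (8), and it gives (7) when $\Sigma_n=o(\sqrt n)$.

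Under A5, the $q^j$ lie in a compact set of positive vectors. If $w^\star\notin W_0$, Lemma B.2 and continuity give $c\Sigma_n\le|\beta_n|\le C\Sigma_n$. Suppose that $\Sigma_n/\sqrt n$ has a positive finite limit along a subsequence. Along a further subsequence, (8) then gives a Gaussian limit with nonzero mean. Along any subsequence where $\Sigma_n/\sqrt n\to\infty$, (8) gives $\sqrt n|\hat h|\to\infty$ in probability. ∎

### B.4. Exact range of the test

*Proof of Theorem 4.8.* Write $w^\star=w_0\mathbf 1$. Let $\ell_j$ be the number of labels in cell $j$, and let $\hat\pi_j$ be their empirical law, with $\hat\pi_j=\eta^j$ if $\ell_j=0$. Reparametrize the table entry by $\pi_k\propto\phi_kf_k$, $\pi\in\Delta$. The log-likelihood of the cell is
$$\ell_j\sum_k\hat\pi_{jk}\log\pi_k+(n_j-\ell_j)\log(w_0+h^\top\pi)-n_j\log(1+w_0+h^\top\pi).$$
Up to a constant, this equals
$$-\ell_j\mathrm{KL}(\hat\pi_j\|\pi)+\alpha_jh^\top\pi+O(n_j|h|^2),\qquad\alpha_j=\frac{n_j-(1+w_0)\ell_j}{w_0(1+w_0)}.$$
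Maximize over $\pi$, using Pinsker's inequality when $\ell_j\ge1$. This gives
$$\Gamma_j(h)=O(n_j^2|h|^2)+\begin{cases}\alpha_jh^\top\hat\pi_j&\text{if }\ell_j\ge1,\\\alpha_j\max_kh_k&\text{if }\ell_j=0.\end{cases}$$
Good cells contain a label because $\rho<\phi_0$. Comparing linear terms with (16) shows that $n_js(\nu_j)=\alpha_j\hat\pi_j$ on these cells. On the bad cells, the remainders sum to $O_P(m)|h|^2$ by (18).

Given the memberships and the $r_i$, the vectors $\alpha_j(\hat\pi_j-\eta^j)$ are independent and centered. Given $n_j$, the count $\ell_j$ is binomial with parameter $\phi_0=1/(1+w_0)$. So
$$\mathbb E\big[\alpha_j^2|\hat\pi_j-\eta^j|^2\mid n_j\big]\le2\,\mathbb E[\alpha_j^4\mid n_j]^{1/2}\,\mathbb E[(\ell_j+1)^{-2}\mid n_j]^{1/2}\le C.$$
The sum of these vectors is thus $O_P(\sqrt m)$. Moreover, $\sum_j\alpha_j\eta^j=\sum_iS^{(n)}(x_i,z_i)$. Hence (20) becomes
$$\Gamma(h)=\sqrt n\,h^\top Z_n-\tfrac n2h^\top Ih+\Omega(h)+o_P(1+n|h|^2),\qquad\Omega(h)=\sum_{j:\,\ell_j=0}\frac{n_j(\max_kh_k-h^\top\eta^j)}{w_0(1+w_0)}.\tag{21}$$

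Let $V_n=\sum_{j:\ell_j=0}n_j$, whose mean is $(1-\phi_0)\sqrt nU_n$. Let primes denote counts among the first $n-1$ observations. Adding the last observation to cell $j$ changes $V_n$ by at most $(1+n_j')\mathbb 1_{\{\ell_j'=0\}}$. By the Efron–Stein inequality and $\min_jnp_j\to\infty$,
$$\mathrm{Var}\,V_n\le n\sum_jp_j\,\mathbb E\big[(1+n_j')^2(1-\phi_0)^{n_j'}\big]=o(n).$$
So $V_n/\sqrt n=(1-\phi_0)U_n+o_P(1)$.

If $U_n\to0$, then $0\le\Omega(h)\le CV_n|h|=o_P(\sqrt n|h|)$. Completing the square in (21) gives (7), and (15) gives the chi-squared limit.

Under A5, $\Omega(h)\ge cV_n(\max_kh_k-\min_kh_k)$. At $h=I^{-1}Z_n/\sqrt n$, the last factor is at least $c\sqrt{\Lambda_n^0/n}$. Evaluating (21) at this point and using (15),
$$\Lambda_n\ge\Lambda_n^0+cU_n\sqrt{\Lambda_n^0}+o_P(1),\qquad\text{where }\Lambda_n^0\rightsquigarrow\chi^2_{K-1}.$$
This excludes the limit $\chi^2_{K-1}$ along any subsequence on which $U_n$ stays away from zero. It also gives $\Lambda_n\to\infty$ in probability when $U_n\to\infty$. ∎

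### B.5. Sharpness of the dimension condition

*Proof of Corollary 4.10.* Let $x$ be uniform on $[0,1]$. Let $\eta$ be constant on each of $K$ equal intervals, with linearly independent values in the interior of $\Delta$. Choose integers $m'$ with $\sqrt n\ll m'\ll\min(\bar d_n,n)$. Let $\lambda\to\infty$ so slowly that $m'\lambda=o(n)$ and $m'e^{-2\lambda}/\sqrt n\to\infty$.

Cut $m'$ cells of length $\lambda/n$ out of the first interval. Keep the rest of that interval, and the other intervals, as $K$ further cells. The resulting class contains $\eta$, has dimension $O(m')$, and satisfies A4 and A5. For large $n$,
$$n^{-3/2}\sum_j\frac1{p_j}\ge\frac{m'}{\lambda\sqrt n}\to\infty,\qquad U_n\ge\frac{m'\lambda e^{-2\lambda}}{\sqrt n}\to\infty.$$
Theorems 4.7 and 4.8 give the two conclusions. ∎
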